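# Soft Margin Classifiers with Polynomial Kernels: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case expected excess misclassification error of the $q$-norm soft margin classifier, $1<q<\infty$, with the kernel $(1+\gamma\,x\cdot y)^d$ on a convex body $X\subset\mathbb R^n$. The worst case is over all marginal distributions and all regression functions that lie in a Hölder ball of order $r$ and are bounded by $1/2$. The result covers every sample size $m$, degree $d$, scale $\gamma\ge1$ and regularization parameter $C\ge1$.

The answer depends on whether $X$ contains the origin. Take $\gamma=1$. If $0\notin X$, then $C=1$ and a suitable degree give the minimax rate $m^{-r/(2r+n)}$. If $0\in X$, this rate requires $\log C$ to be at least of order $m^{1/(2r+n)}$. The best exponent for polynomially growing $C$ is then $r/(2r+2n)$, the minimax exponent for half the smoothness. For balls centered at the origin, we also find the exact exponential growth rate of the largest ratio between the kernel norm and the Lebesgue $L^q$ norm of a polynomial. Such a comparison was requested by Chen, Wu, Ying and Zhou (2004).

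**Keywords:** support vector machine classification, polynomial kernel, regularization parameter, lower bound, minimax rate

## 1. Introduction

This paper asks how fast the $q$-norm soft margin classifier can learn with a polynomial kernel, and how large its regularization parameter has to be. We follow the notation of Chen, Wu, Ying and Zhou (2004) and assume $1<q<\infty$.

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. A distribution $\rho$ on $X\times\{1,-1\}$ has a marginal $\rho_X$, a regression function $f_\rho(x)=E(y|x)$ and a Bayes rule $f_c=\operatorname{sgn}(f_\rho)$, where $\operatorname{sgn}(0)=1$. With $\mathcal R$ denoting the misclassification error, the *excess error* of a real function $f$ is

$$\mathcal L(f):=\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)=\int_{\{\operatorname{sgn}(f)\ne f_c\}}|f_\rho|\,d\rho_X .$$

For $d\in\mathbb N$ and $\gamma\ge1$, let $K(x,y)=(1+\gamma\,x\cdot y)^d$. Its reproducing kernel Hilbert space is the space $P_d$ of polynomials of degree at most $d$, which has dimension $N=\binom{d+n}{n}$. By the multinomial theorem, the monomials are orthogonal and

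$$\|x^\alpha\|_K^2=\frac{\alpha!\,(d-|\alpha|)!}{\gamma^{|\alpha|}\,d!}. \tag{1}$$

The offset absorbs the constant term, so the penalized part of $f$ is $f^*:=f-f(0)$. Given independent samples $\mathbf z=(x_i,y_i)_{i=1}^m$ from $\rho$, the classifier is $\operatorname{sgn}(f_{\mathbf z})$, where

$$f_{\mathbf z}\in\arg\min_{f\in P_d}\Big\{\mathcal E_{\mathbf z}(f)+\frac1{2C}\|f^*\|_K^2\Big\},\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m(1-y_if(x_i))_+^q. \tag{2}$$

Any measurable choice of minimizer is allowed.

For $r>0$, let $\|g\|_{C^r}$ be the Hölder norm on $\mathbb R^n$. It is the maximum of the sup norms of the derivatives of order at most $\lceil r\rceil-1$ and of the $(r-\lceil r\rceil+1)$-Hölder constants of those of the highest order.

**Definition 1** *The class $\mathcal P_r$ consists of all $\rho$, with arbitrary marginal, such that $f_\rho$ is the restriction of a function $g$ on $\mathbb R^n$ with $\|g\|_{C^r}\le1$ and $\|g\|_\infty\le1/2$. The worst-case error of (2) is*

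$$\mathcal W=\mathcal W(m,d,\gamma,C):=\sup_{\rho\in\mathcal P_r}E\,\mathcal L(f_{\mathbf z}).$$

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive constants. Unless stated otherwise, these depend only on $X$, $q$ and $r$. Our main result is the following.

**Theorem 2** *Let $m,d\in\mathbb N$, $\gamma\ge1$ and $C\ge1$.*

(a) *If $0\notin X$, then*
$$\mathcal W\asymp\min\Big\{1,\sqrt{d^n/m}\Big\}+d^{-r}.$$

(b) *If $0\in X$, then*
$$\mathcal W\asymp\min\Big\{1,\sqrt{d^n/m}\Big\}+d^{-r}+\big(\gamma d\log(eC)\big)^{-r/2}+(\gamma dC)^{-1/2}.$$

The two cases differ because $K(x,x)$ equals $1$ at the origin and is exponentially large in $d$ at every other point. Take $\gamma=1$. Away from the origin the penalty has almost no effect, and the algorithm fits noise at the scale $1/d$. Near the origin it cannot follow the signal below the scale $(d\log(eC))^{-1/2}$. One degree has to serve both regions.

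Section 2 draws consequences and compares them with earlier work. Section 3 studies the norm (1). The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6.

## 2. Demonstrating with Choices of the Parameters

Corollary 31 of Chen et al. (2004) bounds the excess error for arbitrary marginals when $\gamma=1$ and $C=m^\sigma$ with $0<\sigma<2/q$. That bound contains a factor exponential in $d$, so it is informative only for $d=O(\log m)$. For such degrees Theorem 2 gives $\mathcal W\gtrsim(\log m)^{-r}$. Larger degrees do much better, and the next result says exactly how much.

**Corollary 3** *Let $0\in X$ and $\sigma>0$. For $m\ge2$, with constants depending also on $\sigma$,*

$$\inf_{d}\mathcal W(m,d,1,m^\sigma)\asymp\big(m(\log m)^n\big)^{-\frac r{2r+2n}}+m^{-\frac{1+n\sigma}{2n+2}}.$$

*The first term dominates when $\sigma>(r-1)/(r+n)$.*

**Proof** In Theorem 2(b), the first term is nondecreasing in $d$ and the other three decrease. It suffices to balance the first against each of the others and take the largest value. The three values are $m^{-r/(2r+n)}$ and the two displayed terms, except that the last is replaced by $m^{-1/2}$ when $\sigma>1$. Both $m^{-r/(2r+n)}$ and $m^{-1/2}$ are dominated by the first displayed term. ■

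No learning method has worst-case error of smaller order than $m^{-r/(2r+n)}$ on a Hölder class such as $\mathcal P_r$ (Yang, 1999). Comparing each term of Theorem 2 with this rate identifies all optimal parameters.

**Corollary 4** *Let $d$, $\gamma\ge1$ and $C\ge1$ depend on $m$. Then $\mathcal W=O(m^{-r/(2r+n)})$ if and only if $d\asymp m^{1/(2r+n)}$ and, in the case $0\in X$,*

$$\gamma\log(eC)\gtrsim d\qquad\text{and}\qquad\gamma C\gtrsim d^{2r-1}.$$

*Here the constants may depend on the sequences.*

Thus, when $0\in X$, the kernel $(1+x\cdot y)^d$ needs a parameter $C$ exponential in $d$. For the kernel $(1+d\,x\cdot y)^d$, the choice $C=d^{2r}$ is enough.

**Example 1** *Let $n=r=\gamma=1$ and $C=m^\sigma$ with $\sigma>0$. The best degree gives $\mathcal W\asymp(m\log m)^{-1/4}$ on $X=[0,1]$, and $\mathcal W\asymp m^{-1/3}$ on $X=[1,2]$.*

The supremum in Definition 1 lets the distribution change with $m$. The exponent $r/(2r+2n)$ cannot be exceeded for fixed distributions either.

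**Theorem 5** *Let $0\in X$, $\gamma=1$ and $\sigma>0$. For any deterministic sequences $d_m\in\mathbb N$ and $1\le C_m\le m^\sigma$, there is a single $\rho\in\mathcal P_r$ such that*

$$\limsup_{m\to\infty}m^\beta E\,\mathcal L(f_{\mathbf z})=\infty\qquad\text{for every }\beta>\frac r{2r+2n}.$$

The closest earlier work is that of Zhou and Jetter (2006), continued by Tong, Chen and Peng (2008). They obtain polynomial rates by estimating the kernel norms of Bernstein–Durrmeyer polynomials. Their upper bounds call for exponentially growing $C$, which Zhou and Jetter describe as a special feature of polynomial kernels. For least squares, Lin, Sun, Xu and Zeng (2015) obtain nearly optimal rates with an arbitrarily small penalty. We know of no earlier lower bound on the size of $C$ that these kernels require. On $\mathcal P_r$ with $\gamma=1$, our results show that exponential growth is never needed for a polynomial rate, and is needed for the optimal rate exactly when $0\in X$.

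Our lower bounds use discrete marginals, and our proofs do not cover $q=1$. In particular, the following remains open.

**Problem 6** *What is the order of the worst-case error when $\rho_X$ is the uniform distribution on $X$?*

## 3. Comparison of Norms

Remark 32 of Chen et al. (2004) asks how $\|p\|_K$ compares with $\|p\|_{L^q_{\rho_X}}$ as $d\to\infty$. We answer this for centered balls. The ingredients are classical. For $\gamma=1$, (1) is the Bombieri norm of the homogenized polynomial (Beauzamy et al., 1990), and the growth estimate in the proof also follows from Lundin (1985).

**Theorem 7** *Let $\gamma=1$ and $X=\{|x|\le a\}$, and let $\rho_X$ dominate a positive multiple of Lebesgue measure on $X$. Then*

$$\lim_{d\to\infty}\Big(\sup_{0\ne p\in P_d}\frac{\|p\|_K}{\|p\|_{L^q_{\rho_X}}}\Big)^{1/d}=\Gamma:=\begin{cases}2/a,& a\le\sqrt2,\\ a/\sqrt{a^2-1},& a\ge\sqrt2.\end{cases}$$

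**Proof** Markov's inequality on the ball, $|\nabla p|\le d^2\|p\|_{C(X)}/a$ (Kellogg, 1928), shows that $|p|\ge\|p\|_{C(X)}/2$ on a subset of $X$ of volume at least $cd^{-2n}$. We may therefore replace the $L^q$ norm by the sup norm. Let $\|p\|_{C(X)}=1$.

For $z\in\mathbb C^n\setminus\{0\}$, define $s>0$ by $a\sinh s=|z|$. Put $u=\operatorname{Re}z/\cosh s$ and $v=\operatorname{Im}z/\sinh s$, so that $|u|^2+|v|^2\le a^2$. The Laurent polynomial

$$\zeta\mapsto p\Big(u\,\frac{\zeta+\zeta^{-1}}2+iv\,\frac{\zeta-\zeta^{-1}}2\Big)$$

has degree at most $d$, is bounded by $1$ on the unit circle, and equals $p(z)$ at $\zeta=e^s$. The maximum principle gives $|p(z)|\le e^{ds}$. With $w=1-e^{-2s}$,

$$e^{-2s}(1+|z|^2)=1-w+a^2w^2/4 .$$

The minimum of the right side on $[0,1]$ is $\Gamma^{-2}$, attained at $w_0=\min\{1,2/a^2\}$. Hence the homogenization $z_0^dp(z/z_0)$ is bounded by $\Gamma^d$ on the unit sphere of $\mathbb C^{n+1}$. On that sphere the monomials $z^\beta$ are orthogonal, with mean square $n!\beta!/(n+|\beta|)!$. By (1), the mean square of the homogenization is $\|p\|_K^2/N$. Thus $\|p\|_K\le\sqrt N\,\Gamma^d$.

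Conversely, the Cauchy–Schwarz inequality gives $|p(z)|\le\|p\|_K(1+|z|^2)^{d/2}$. Take the Chebyshev polynomial $p(x)=T_d(x_1/a)$ and $z=(ia\sinh s,0,\dots,0)$. Then $|p(z)|\ge\sinh(ds)\ge we^{ds}/2$. Letting $w\to w_0$ yields $\|p\|_K\ge w_0\Gamma^d/2$. ■

Since $\Gamma>1$ for $a<2$ and indeed for every $a$, a global comparison of norms always costs an exponential factor. Local comparisons behave differently. Away from the origin we use polynomials with a zero of high order at $0$, the incomplete polynomials of Lorentz (1977). Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative.

**Lemma 8** *Let $A\subset\mathbb R^n\setminus\{0\}$ be compact and $B\ge1$. There are $\delta>0$ and polynomials $w_k$, with $1-2^{-k}\le w_k\le1$ on $A$, such that the following holds for all $d$ and $\gamma\ge1$. If $1\le k\le\delta d$, $\deg p\le Bk$ and $|p|_1\le B^k$, then $w_kp\in P_d$ and $\|w_kp\|_K\le2^{-k}$.*

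**Proof** Let $a=\max_A|x|$ and $u=|x|^2/a^2$. On $A$ we have $u_0\le u\le1$ for some $u_0>0$. Choose an integer $M$ with $(1-u_0/2)^M\le1/4$, and set

$$w_k=\sum_{j=k}^{Mk}\binom{Mk}ju^j(1-u)^{Mk-j}.$$

On $A$, inserting the factor $2^{k-j}$ into the omitted terms gives $0\le1-w_k\le2^k(1-u/2)^{Mk}\le2^{-k}$. Also $|w_k|_1\le(1+2n/a^2)^{Mk}$.

If $(2M+B)\delta\le1/2$, every monomial of $w_kp$ has degree between $2k$ and $d/2$. By (1), its norm is at most $\binom d{2k}^{-1/2}\le(2k/d)^k$. Hence $\|w_kp\|_K\le\big(2\delta B(1+2n/a^2)^M\big)^k$, which is at most $2^{-k}$ for small $\delta$. ■

**Lemma 9** *Let $Q$ be a closed axis-parallel cube and $S$ a finite set, with $Q\cap S=\emptyset$ and $0\notin Q\cup S$. There is $\delta>0$ such that, for all large $d$ and all $\gamma\ge1$, there are a set $G\subset Q$ with $|G|\ge(\delta d)^n$ and polynomials $h_v\in P_d$, $v\in G\cup S$, satisfying*

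$$h_v(v)=1,\qquad h_v=0\ \text{ on }S\setminus\{v\},\qquad\|h_v\|_K\le e^{-\delta d}.$$

*For $v\in G$, the polynomial $h_v$ also vanishes on $G\setminus\{v\}$.*

**Proof** Let $Q$ have side $s$, let $a=\max_Q|x|$, and let $G$ be the regular grid with $k+1$ points per side. In one variable, a Lagrange basis polynomial has a denominator of modulus $(s/k)^kj!(k-j)!\ge(s/2e)^k$. So the tensor product basis polynomials $l_v$, $v\in G$, have degree $nk$ and satisfy $|l_v|_1\le(2e(1+a)/s)^{nk}$. Put $l_v=1$ for $v\in S$, and

$$p_v(x)=l_v(x)\prod_{v'\in S\setminus\{v\}}\frac{|x-v'|^2}{|v-v'|^2}.$$

These polynomials satisfy the hypotheses of Lemma 8 with $B$ independent of $k$ and $v$. Apply that lemma to $A=Q\cup S$ and call its constant $\delta_1$. Take $k=\lfloor\delta_1d\rfloor$ and $h_v=w_kp_v/w_k(v)$. Then $\|h_v\|_K\le2^{1-k}$, so $\delta=\delta_1/2$ works. ■

Near the origin, in contrast, a polynomial of moderate norm has very small differences of high order.

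**Lemma 10** *Let $k\ge1$ and $J=3k+1$. There are $\mu_1,\dots,\mu_J\in[-1,1]$ with sum zero, at least $J/8$ of them equal to $1$, with the following properties. Let $v_j=v_0+js\omega$, where $|\omega|=1$ and $s>0$, and put $\Lambda(f)=J^{-1}\sum_j\mu_jf(v_j)$.*

(a) *If $k>d$, then $\Lambda=0$ on $P_d$.*

(b) *If $v_0=0$ and $s\le\frac18(\gamma dk)^{-1/2}$, then $|\Lambda(f)|\le e^{-k}\|f^*\|_K$ on $P_d$.*

**Proof** Set $\mu_j=(-1)^j2^{-k}\sum_{i=1}^{2k+1}\binom k{j-i}$. For $k+1\le j\le2k+1$ we have $\mu_j=(-1)^j$, so at least $k/2\ge J/8$ entries equal $1$. Let $\varphi(t)=f(v_0+t\omega)$. Then $2^kJ\Lambda(f)$ is a signed sum of $2k+1$ differences of $\varphi$ of order $k$ and step $s$. Therefore

$$|\Lambda(f)|\le(s/2)^k\max_{0\le t\le4ks}|\varphi^{(k)}(t)|.$$

This proves (a) and $\sum_j\mu_j=0$.

For (b), write $\varphi(t)=\sum_jc_jt^j$, $D=\gamma d$ and $R=\|f^*\|_K$. For $j\ge1$, the Cauchy–Schwarz inequality and (1) give $c_j^2\le R^2\gamma^j\binom dj\le R^2D^j/j!$. Using $(k+l)!\le2^{k+l}k!\,l!$, and then Cauchy–Schwarz with the weights $2^{-l}$, we get

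$$|\varphi^{(k)}(t)|\le R(2Dk)^{k/2}\sum_{l\ge0}\frac{(2Dt^2)^{l/2}}{\sqrt{l!}}\le\sqrt2\,R\,(2Dk)^{k/2}e^{2Dt^2}.$$

Here $2Dt^2\le k/2$. Thus $|\Lambda(f)|\le\sqrt2R(\sqrt{2e}/16)^k\le e^{-k}R$. ■

## 4. Approximation with Small Kernel Norms

Let $\mathcal B$ denote the terms of Theorem 2 that do not involve $m$:

$$\mathcal B:=\begin{cases}d^{-r},&0\notin X,\\ d^{-r}+(\gamma d\log(eC))^{-r/2}+(\gamma dC)^{-1/2},&0\in X.\end{cases}$$

Our regularizing functions are Taylor polynomials of band-limited functions. We use Bernstein's inequality (Nikol'skii, 1975, Chapter 3): if $F$ is bounded and its Fourier transform is supported in the ball of radius $\Omega$ about $0$, then every derivative of order $j$ along unit vectors is bounded by $\Omega^j\|F\|_\infty$.

**Proposition 11** *If $\|g\|_{C^r}\le1$, there is $p\in P_d$ with*

$$\|p-g\|_{C(X)}+\|p^*\|_K/\sqrt C\lesssim\mathcal B .$$

**Proof** Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ near $0$ and is supported in the unit ball. Let $g_\Omega$ be the convolution of $g$ with $\Omega^n\psi(\Omega\,\cdot)$. All moments of $\psi$ of positive order vanish. Taylor's formula and differentiation under the integral therefore give, for all $\Omega>0$,

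$$\|g_\Omega\|_\infty\lesssim1,\qquad\|g-g_\Omega\|_\infty\lesssim\Omega^{-r},\qquad\|\nabla g_\Omega\|_\infty\lesssim\Omega^{(1-r)_+}. \tag{3}$$

Let $\mathcal T_kF$ be the Taylor polynomial of degree $k$ at $0$. Put $a=\max_X|x|$ and $c_0=\min\{(2n)^{-1/2},(e^2a)^{-1}\}$. For $\Omega\le c_0k$, Bernstein's inequality yields

$$\|g_\Omega-\mathcal T_kg_\Omega\|_{C(X)}\lesssim\frac{(a\Omega)^{k+1}}{(k+1)!}\le e^{-k}. \tag{4}$$

*Case $0\notin X$.* The polynomial $p_k=\mathcal T_kg_{c_0k}$ is within $O(k^{-r})$ of $g$ on $X$, and Bernstein's inequality gives $|p_k|_1\lesssim e^{nc_0k}$. Apply Lemma 8 with $A=X$ and $k=\lfloor\delta d\rfloor$, and take $p=w_kp_k$. If $\delta d<1$, take $p=0$.

*Case $0\in X$.* Put $T=\gamma d/e$ and $L=\log(eC)$. Since $d!/(d-j)!\ge(d/e)^j$, formula (1) gives $\|x^\alpha\|_K^2\le\alpha!\,T^{-|\alpha|}$. For $F$ with spectrum in the ball of radius $\Omega$, we bound the Taylor coefficients by Bernstein's inequality and sum the exponential series. This gives

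$$\|(\mathcal T_dF)^*\|_K^2\le\min\big\{\|F\|_\infty^2,\ \Omega^{-2}\|\nabla F\|_\infty^2\big\}\,\big(e^{n\Omega^2/T}-1\big). \tag{5}$$

Take $\Omega=c_0\min\{d,\sqrt{TL}\}$ and $p=\mathcal T_dg_\Omega$. By (3) and (4), $\|p-g\|_{C(X)}\lesssim\mathcal B$.

Let $\Omega_0=\min\{\Omega,c_0\sqrt T\}$. Apply (5) to $g_{\Omega_0}$ with the gradient bound, and to $g_\Omega-g_{\Omega_0}$ with the sup norm bound. The latter function either vanishes or has sup norm $O(T^{-r/2})$. We obtain

$$\|p^*\|_K^2\lesssim T^{-\min\{r,1\}}+T^{-r}e^{L/2}\lesssim T^{-1}+T^{-r}e^{L/2}.$$

Divide by $C=e^{L-1}$ and use $e^{-L/2}\lesssim L^{-r}$. ■

## 5. Bounding the Sample Error

The usual covering number estimate of the excess risk loses a logarithmic factor. We avoid it by changing one label at a time. The argument adapts the use of leverage scores for truncated least squares (Mourtada, Vaškevičius and Zhivotovskiy, 2021) and a covariance identity for binary labels (Efron, 2004).

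Let $\pi(u)=\max\{-1,\min\{1,u\}\}$ be the projection and $H(u)=\min\{|u|,u^2\}$. There is $c_q>0$ such that, for all $\xi>0$ and $u\in\mathbb R$,

$$u\big((\xi+u)_+^{q-1}-\xi^{q-1}\big)\ge c_q\xi^qH(u/\xi),\qquad(\xi+u)_+^q-\xi^q-q\xi^{q-1}u\ge c_q\xi^qH(u/\xi). \tag{6}$$

Indeed, by homogeneity we may take $\xi=1$. Both left sides are then positive for $u\ne0$, of exact order $u^2$ near $0$, and at least linear at infinity.

With $\xi_i=(1-y_if_{\mathbf z}(x_i))_+$, the first order condition for (2) is

$$\sum_{i=1}^m\xi_i^{q-1}y_ih(x_i)=\frac m{qC}\langle f_{\mathbf z}^*,h^*\rangle_K,\qquad h\in P_d. \tag{7}$$

Let $u_i^\pm$ be the value of $f_{\mathbf z}(x_i)$ when $y_i$ is set to $\pm1$ and the rest of the sample is kept. Put

$$\xi_i^\pm=(1\mp u_i^\pm)_+,\qquad\bar\xi_i=\max\{\xi_i^+,\xi_i^-\},\qquad\Delta_i=u_i^+-u_i^- .$$

None of these quantities depends on $y_i$.

**Lemma 12** *We have $\Delta_i\ge0$. For every sample and every $\tau>0$, the set $I_\tau=\{i:\tau/2<\xi_i=\bar\xi_i\le\tau\}$ satisfies*

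$$\sum_{i\in I_\tau}\min\{1,\Delta_i/\tau\}\lesssim N .$$

**Proof** Let $f'$ be the minimizer after $y_i$ is reversed, and let $\xi_j'$ be its slacks. Put $h=f_{\mathbf z}-f'$, so that $y_ih(x_i)=\Delta_i$. Subtracting the two instances of (7) gives

$$\sum_{j\ne i}\big((\xi_j')^{q-1}-\xi_j^{q-1}\big)y_jh(x_j)+\frac m{qC}\|h^*\|_K^2=\big(\xi_i^{q-1}+(\xi_i')^{q-1}\big)\Delta_i .$$

Every term on the left is nonnegative. So $\Delta_i\ge0$ unless $\xi_i=\xi_i'=0$, and in that case $\Delta_i\ge2$.

Now let $i\in I_\tau$ and $\Delta_i>0$. By (6), there is $A\ge1$ depending only on $q$ such that

$$\sum_{j\in I_\tau\setminus\{i\}}H(h(x_j)/\tau)\le A\Delta_i/\tau .$$

Put $t=\min\{1,\Delta_i/\tau\}$ and $p=th/\Delta_i$. Since $H(\lambda u)\le\lambda H(u)$ for $0\le\lambda\le1$, we have $\sum_{j\in I_\tau\setminus\{i\}}H(p(x_j))\le At$. In particular $|p(x_j)|\le A$, and so $p(x_j)^2\le AH(p(x_j))$. Hence $\sum_{j\in I_\tau}p(x_j)^2\le2A^2t$.

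Let $\Pi$ be the orthogonal projection of $\mathbb R^{I_\tau}$ onto the space of vectors $(f(x_j))_{j\in I_\tau}$ with $f\in P_d$. Then

$$t^2=p(x_i)^2\le\Pi_{ii}\sum_{j\in I_\tau}p(x_j)^2\le2A^2t\,\Pi_{ii}.$$

Thus $t\le2A^2\Pi_{ii}$. The trace of $\Pi$ is at most $N$, which proves the lemma. ■

The minimizer of the expected loss is $f_q=\Psi(f_\rho)$, where $\Psi(t)=\tanh\big(\operatorname{artanh}(t)/(q-1)\big)$. This is because $\Psi(t)$ is the zero of the increasing function

$$F_t(u)=\frac{1-t}2(1+u)_+^{q-1}-\frac{1+t}2(1-u)_+^{q-1}.$$

For $|t|\le1/2$ we have $|\Psi(t)|\asymp|t|$ and $|\Psi(t)|\le t_0:=\Psi(1/2)<1$.

**Proposition 13** *If $|f_\rho|\le1/2$, then for every $g\in P_d$,*

$$E\,\mathcal L(f_{\mathbf z})\lesssim\sup_X|g-f_q|+\frac{\|g^*\|_K}{\sqrt C}+\sqrt{\frac Nm}.$$

**Proof** Let $\varepsilon=\sup_X|g-f_q|$. We may assume $\varepsilon\le(1-t_0)/2$, so that $|g|\le(1+t_0)/2<1$ on $X$.

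*Step 1: Bound a weighted influence of the labels.* Set $W_i=\bar\xi_i^{\,q-1}\min\{2,\Delta_i\}$ if $\bar\xi_i\le2$, and $W_i=0$ otherwise. Given everything but $y_i$, the event $\xi_i=\bar\xi_i$ has probability at least $1/4$. Summing Lemma 12 over $\tau=2,1,\frac12,\dots$, we get

$$E\sum_iW_i\le4E\sum_\tau\sum_{i\in I_\tau}2\tau^{q-1}\min\{1,\Delta_i/\tau\}\lesssim N. \tag{8}$$

*Step 2: Locate the intervals $[u_i^-,u_i^+]$.* Let $U_i=\xi_i^{q-1}y_i(g(x_i)-f_{\mathbf z}(x_i))$. By (7) with $h=g-f_{\mathbf z}$,

$$\sum_iU_i\le\frac m{4qC}\|g^*\|_K^2. \tag{9}$$

Let $v_i$ be the point of $[u_i^-,u_i^+]$ nearest to $g(x_i)$. Drop the index, and write $g=g(x_i)$ and $t=f_\rho(x_i)$. The mean of $U_i$ over $y_i$ is

$$\bar U=\frac{1+t}2(\xi^+)^{q-1}(g-u^+)+\frac{1-t}2(\xi^-)^{q-1}(u^--g).$$

We claim that

$$\bar U\ge F_t(v)(v-g)-W. \tag{10}$$

Suppose $u^-\le g\le u^+$. Then $v=g$ and $\bar\xi<2$. Also $|u^\pm-g|\le\min\{2,\Delta\}$ whenever $\xi^\pm>0$, so (10) holds.

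Suppose $g<u^-$. Then $v=u^-$ and $\xi^+\le(1-v)_+$. Hence $\bar U\ge F_t(v)(v-g)-(\xi^+)^{q-1}\Delta$. If $\xi^+>0$, then $-1<u^-\le u^+<1$, and the subtracted term is at most $W$. The case $g>u^+$ is symmetric. This proves (10).

Since $F_t(-1)\le0\le F_t(1)$, replacing $v$ by $\pi(v)$ cannot increase $F_t(v)(v-g)$. Moreover, $F_t'\ge(q-1)/4$ on $(-1,1)$, and $|F_t(g)|\lesssim\varepsilon$. It follows that

$$F_t(v)(v-g)\ge\frac{q-1}8(\pi(v)-g)^2-O(\varepsilon^2).$$

Together with (8), (9) and (10), this gives

$$E\,\frac1m\sum_i(\pi(v_i)-g(x_i))^2\lesssim\varepsilon^2+\frac{\|g^*\|_K^2}C+\frac Nm. \tag{11}$$

*Step 3: Pass to $\pi(f_{\mathbf z})$.* The class $\{\pi(f):f\in P_d\}$ is a bounded VC-subgraph class of index $O(N)$. The entropy bound for such classes and Dudley's integral (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8) give, for any inputs and independent random signs $\sigma_i$,

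$$E\sup_{f\in P_d}\Big|\sum_i\sigma_i\pi(f(x_i))\Big|\lesssim\sqrt{Nm}. \tag{12}$$

The mean of $(y_i-t)\pi(f_{\mathbf z}(x_i))$ over $y_i$ is $\frac{1-t^2}2\big(\pi(u_i^+)-\pi(u_i^-)\big)$. Symmetrization, contraction and (12) therefore yield

$$E\sum_i|\pi(f_{\mathbf z}(x_i))-\pi(v_i)|\le E\sum_i\big(\pi(u_i^+)-\pi(u_i^-)\big)\lesssim\sqrt{Nm}.$$

With (11), this bounds the expected empirical mean of $|\pi(f_{\mathbf z})-f_q|$ by the right side of the proposition. Another application of symmetrization, contraction and (12) replaces the empirical mean by the integral, at a cost of $O(\sqrt{N/m})$. Finally, $|f_\rho|\lesssim|f_q|\le|\pi(f_{\mathbf z})-f_q|$ wherever $\operatorname{sgn}(f_{\mathbf z})\ne f_c$. ■

**Proof of the upper bounds in Theorem 2.** Since $\Psi$ is smooth on $[-1/2,1/2]$, the function $f_q$ has an extension with $C^r$ norm $O(1)$ for every $\rho\in\mathcal P_r$. Combine Propositions 11 and 13 with $N\lesssim d^n$ and $\mathcal L\le1$. ■

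## 6. Lower Bounds for the q-Norm Soft Margin Classifier

The first lemma shows that the algorithm takes a majority vote at any point that it can isolate cheaply.

**Lemma 14** (a) *Let $h\in P_d$ equal $1$ at $v$ and vanish at all sample inputs different from $v$. Suppose $\|h^*\|_K\le1/(2m)$. If the labels observed at $v$ have a negative sum, then $f_{\mathbf z}(v)<0$.*

(b) *Let $\rho_X$ be uniform on $J\le m$ points, and let $f_\rho\equiv\varepsilon$ with $0<\varepsilon\le\frac1{10}\sqrt{J/m}$. At each point, the labels have a negative sum with probability at least $1/20$.*

**Proof** Comparison with $f=0$ in (2) gives $\|f_{\mathbf z}^*\|_K^2\le2C$. Let $n^\pm$ count the two labels at $v$, and let $u=f_{\mathbf z}(v)$. By (7) and $C\ge1$,

$$\big|n^-(1+u)_+^{q-1}-n^+(1-u)_+^{q-1}\big|\le\sqrt2\,m\|h^*\|_K<1 .$$

This is impossible if $n^->n^+$ and $u\ge0$, which proves (a).

A sum of $j\ge1$ fair signs is negative with probability at least $1/4$. By Pinsker's inequality, giving each sign the mean $\varepsilon$ changes this probability by at most $\varepsilon\sqrt j$. Averaging over the number of samples at the point gives the lower bound $(1-e^{-1})/4-\varepsilon\sqrt{m/J}\ge1/20$. ■

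The second lemma shows that the algorithm ignores an oscillation to which polynomials of moderate norm are nearly orthogonal.

**Lemma 15** *There are $\theta\in(0,1)$ and $A\ge1$, depending only on $q$, with the following property. Let $v_1,\dots,v_J\in X$ be distinct. Let $\mu_j\in[-1,1]$ have sum zero, with at least $J/8$ of them equal to $1$. Suppose that $\Lambda(f)=J^{-1}\sum_j\mu_jf(v_j)$ satisfies*

$$|\Lambda(f)|\le\theta\|f^*\|_K/\sqrt C,\qquad f\in P_d. \tag{13}$$

*For $0<\varepsilon\le1/6$, let $\rho_X$ be uniform on these points, $f_\rho(v_j)=\varepsilon(1-2\mu_j)$ and $b=\Psi(\varepsilon)$. If $m\ge AJ(\varepsilon^{-2}+\log J)$, then with probability at least $1/2$, every $f\in P_d$ with*

$$\mathcal E_{\mathbf z}(f)+\frac1{2C}\|f^*\|_K^2\le\mathcal E_{\mathbf z}(b)+\theta\varepsilon^2 \tag{14}$$

*satisfies $\mathcal L(f)\ge\varepsilon/16$. In particular, $E\,\mathcal L(f_{\mathbf z})\ge\varepsilon/32$.*

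**Proof** Put $\kappa=(1+b)^{q-1}+(1-b)^{q-1}\le2^q$. Since $F_t(b)$ is affine in $t$ and vanishes at $t=\varepsilon$, we have $F_{f_\rho(v_j)}(b)=\kappa\varepsilon\mu_j$. Thus

$$e_j:=-\frac Jm\sum_{i:\,x_i=v_j}y_i(1-y_ib)^{q-1}-\kappa\varepsilon\mu_j$$

has mean zero and variance at most $4^qJ/m$. Let $\hat p_j$ be the fraction of the sample at $v_j$, and let $h_j=f(v_j)-b$. Because $1-y_ib\in[1-t_0,2]$, inequality (6) gives a constant $c>0$, depending only on $q$, such that

$$\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(b)\ge q\kappa\varepsilon\Lambda(f)+\frac qJ\sum_je_jh_j+c\sum_j\hat p_jH(h_j). \tag{15}$$

For large $A$, Bernstein's probability inequality, a union bound and Markov's inequality show that, with probability at least $1/2$,

$$\min_j\hat p_j\ge\frac1{2J},\qquad\max_jq|e_j|\le\frac c4,\qquad\frac1J\sum_je_j^2\le\frac{4^{q+1}J}m .$$

On this event $q|e_jh_j|\le\frac c4H(h_j)+q^2e_j^2/c$. By (13),

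$$q\kappa\varepsilon|\Lambda(f)|\le\frac1{2C}\|f^*\|_K^2+\frac12(q\kappa\theta\varepsilon)^2 .$$

Hence (14) and (15) imply

$$\frac1J\sum_jH(h_j)\lesssim(\theta+A^{-1})\varepsilon^2 .$$

If $f(v_j)<0$, then $H(h_j)\ge b^2\gtrsim\varepsilon^2$. For small $\theta$ and large $A$, this happens at no more than $J/16$ points. So at least $J/16$ points with $f_\rho=-\varepsilon$ receive the label $1$. ■

To place these distributions in $\mathcal P_r$, fix a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and support in $\{|x|\le1/3\}$. For points at mutual distance at least $s$, where $s\le1$, the function

$$\sum_jf_\rho(v_j)\,\chi\big((x-v_j)/s\big) \tag{16}$$

extends $f_\rho$ and has $C^r$ norm $O(\varepsilon s^{-r})$. We may therefore take $\varepsilon=cs^r$ with a small constant $c$.

**Proof of the lower bounds in Theorem 2.** Fix a segment in $X$ from $v_0$ to $v_0+\ell\omega$, with $|\omega|=1$ and $0<\ell\le1$. Take $v_0=0$ if $0\in X$. Put $\mathcal V=\min\{1,\sqrt{d^n/m}\}$ and $k_C=\lceil\log(eC/\theta)\rceil\asymp\log(eC)$.

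*Step 1: Apply Lemma 15 in three ways.*

(i) Use Lemma 10(a) with $k=d+1$ and $s=\ell/(4k)$. This permits $\varepsilon\asymp d^{-r}$.

(ii) Let $0\in X$ and $k_C\le d$. Use Lemma 10(b) with $k=k_C$ and $s=\frac\ell8(\gamma dk)^{-1/2}$. The points lie on the segment, and (13) holds. This permits $\varepsilon\asymp(\gamma d\log(eC))^{-r/2}$. When $k_C>d$, this quantity is $O(d^{-r})$ and is covered by (i).

(iii) Let $0\in X$. Use the two points $0$ and $s\omega$, with $\mu=(1,-1)$ and $s=\theta\ell(\gamma dC)^{-1/2}$. Condition (13) follows from

$$|f(s\omega)-f(0)|^2\le\big((1+\gamma s^2)^d-1\big)\|f^*\|_K^2\le2\gamma ds^2\|f^*\|_K^2 .$$

Here we extend $f_\rho$ by the affine function $4\varepsilon\,\omega\cdot x/s-\varepsilon$, multiplied by a fixed smooth cutoff that equals $1$ on the unit ball. This permits $\varepsilon\asymp s\asymp(\gamma dC)^{-1/2}$.

In each case $J\lesssim d$ and $\log J\lesssim\varepsilon^{-2}$. So there is a constant $A_1$ such that

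$$\mathcal W\ge\varepsilon/32\qquad\text{whenever }m\ge A_1d\varepsilon^{-2}. \tag{17}$$

*Step 2: Show that $\mathcal W\gtrsim\mathcal V$.* For a suitable constant $A_2$, case (i) gives $\mathcal W\gtrsim d^{-r}\gtrsim\mathcal V$ when $m\ge A_2d^{2r+n}$.

Suppose $m<A_2d^{2r+n}$. Apply Lemma 9 to a cube in $X\setminus\{0\}$, with $S=\emptyset$. For $d$ larger than a constant $d_1$, we have $e^{-\delta d}\le1/(2m)$. Use Lemma 14 on $J=\min\{m,|G|\}$ points of $G$, with $\varepsilon=\frac1{10}\sqrt{J/m}$. It gives $\mathcal W\ge\frac1{200}\sqrt{J/m}\gtrsim\mathcal V$. For $d\le d_1$, use the same lemma with $J=1$ and $h\equiv1$.

*Step 3: Combine the bounds.* If the condition in (17) fails, then $\varepsilon\lesssim\min\{1,\sqrt{d/m}\}\le\mathcal V\lesssim\mathcal W$. Hence $\mathcal W\gtrsim\varepsilon$ in all three cases and for every $m$. Therefore $\mathcal W\gtrsim\mathcal V+\mathcal B$. ■

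It remains to merge these examples into one distribution.

**Proof of Theorem 5.** Put $\beta_0=r/(2r+2n)$. If $d_m$ is constant along a subsequence, use the distribution of case (i) above. It depends on neither $m$ nor $C$, and its expected error stays bounded away from zero along that subsequence. Otherwise $d_m\to\infty$. We pass to a subsequence on which either $d_m>m^{1/(r+n)}$ throughout or $d_m\le m^{1/(r+n)}$ throughout.

We construct

$$\rho=\sum_{l\ge1}(M_l-M_{l+1})\rho_l,\qquad M_1=1,\quad M_{l+1}=\frac{M_l}{4m_l}.$$

The marginal of $\rho_l$ will be uniform on a finite set $S_l$. Its regression function will extend to a compactly supported $g_l$ with $\|g_l\|_{C^r}\le2^{-l-1}$. The sets $S_l\cup\operatorname{supp}g_l$ will be pairwise disjoint and will avoid $0$. Then $f_\rho=\sum_lg_l$, and $\rho\in\mathcal P_r$.

At stage $l$, the number $M_l$ and the set $S=S_1\cup\dots\cup S_{l-1}$ are known. Constants may now depend on $l$, on $\sigma$ and on the earlier stages. Take a large $m=m_l$ in the subsequence, and write $d=d_m$ and $C=C_m$. With probability at least $1/2$, no sample comes from a later component and $m'\ge M_lm/4$ samples come from $\rho_l$. Condition on any such assignment of samples to components. The subsample $\mathbf z'$ from $\rho_l$ then consists of $m'$ independent draws.

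*Large degrees.* Fix in advance cubes $Q_l\subset X$ with pairwise disjoint compact neighborhoods that avoid $0$. Apply Lemma 9 to $Q_l$ and $S$. Let $S_l$ consist of $J=\min\{|G|,\lfloor M_lm/4\rfloor\}$ points of $G$. Let $g_l$ be $\varepsilon=c\sqrt{J/m}$ times a fixed cutoff that equals $1$ on $Q_l$ and is supported in its neighborhood, with $c$ small.

For large $m$ we have $e^{-\delta d}\le1/(2m)$. Apply Lemma 14(a) to the whole sample and Lemma 14(b) to $\mathbf z'$. This gives $E\,\mathcal L(f_{\mathbf z})\gtrsim\varepsilon\gtrsim m^{-\beta_0}$.

*Small degrees.* Take $\delta$ and the polynomials $h_v$, $v\in S$, from Lemma 9, using any admissible cube. Let $S_l$ be the points of Lemma 10 with $v_0=0$, $k=\min\{d+1,k_C\}$ and $s=a(dk)^{-1/2}$. Choose the constant $a\le\ell/8$ so small that $64a^2\le\delta$ and the ball $\{|x|\le8a\}$ misses $S$ and the earlier supports. Then (13) holds. Define $\rho_l$ as in Lemma 15 and $g_l$ by (16), with $\varepsilon=cs^r$. We have

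$$\varepsilon\gtrsim d^{-r},\qquad\varepsilon\gtrsim m^{-\beta_0}(\log m)^{-r/2},\qquad J\lesssim\log m .$$

So $m'$ meets the sample size condition of Lemma 15 for large $m$.

For $v\in S$, let $\hat u_v\in[-1,1]$ minimize the total loss of the samples at $v$. Put $p=\sum_{v\in S}(\hat u_v-b)h_v$. Then $\|p\|_K\lesssim e^{-\delta d}$, and on $S_l$ we have $|p|\le\|p\|_K(1+\delta)^{d/2}\lesssim e^{-\delta d/2}$. The function $b+p$ has the least possible loss on $S$. Compare it with $f_{\mathbf z}$ in (2), drop the losses on $S$, and divide by $m'/m\in[M_l/4,1]$. This gives

$$\mathcal E_{\mathbf z'}(f_{\mathbf z})+\frac1{2C}\|f_{\mathbf z}^*\|_K^2\le\mathcal E_{\mathbf z'}(b)+O(e^{-\delta d/2}).$$

Since $d\to\infty$ and $\varepsilon\gtrsim d^{-r}$, condition (14) holds for $\mathbf z'$ when $m$ is large. Lemma 15 yields $E\,\mathcal L(f_{\mathbf z})\gtrsim m^{-\beta_0}(\log m)^{-r/2}$.

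In both cases we can choose $m_l>m_{l-1}$ so large that $E\,\mathcal L(f_{\mathbf z})\ge m_l^{-\beta_0-1/l}$ at sample size $m_l$, whatever the later components are. This proves the theorem. ■

## References

B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery. Products of polynomials in many variables. *J. Number Theory*, **36**: 219–245, 1990.

D. R. Chen, Q. Wu, Y. Ying, and D. X. Zhou. Support vector machine soft margin classifiers: error analysis. *Journal of Machine Learning Research*, **5**: 1143–1175, 2004.

B. Efron. The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.*, **99**: 619–632, 2004.

O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.*, **27**: 55–64, 1928.

S. Lin, X. Sun, Z. Xu, and J. Zeng. Model selection of polynomial kernel regression. arXiv:1503.02143, 2015.

G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, Academic Press, pages 289–302, 1977.

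M. Lundin. The extremal PSH for the complement of convex, symmetric subsets of $\mathbb R^N$. *Michigan Math. J.*, **32**: 197–201, 1985.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, **4**: 253–292, 2021.

S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer-Verlag, 1975.

H. Tong, D. R. Chen, and L. Peng. Learning rates for regularized classifiers using multivariate polynomial kernels. *J. Complexity*, **24**: 619–631, 2008.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer-Verlag, 1996.

Y. Yang. Minimax nonparametric classification, Part I: rates of convergence. *IEEE Transactions on Information Theory*, **45**: 2271–2284, 1999.

D. X. Zhou and K. Jetter. Approximation with polynomial kernels and SVM classifiers. *Adv. Comput. Math.*, **25**: 323–344, 2006.
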